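# The third-order wall transition for one-dimensional gases with general repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional gas with a confining potential $Q$ of class $C^2$ and a strictly negative definite interaction $V$, locally integrable and of class $C^2$ away from the origin. Let $\Phi_-$ be the large deviation function for pushing the rightmost particle a distance $\varepsilon$ inside the edge $b$. If $V''$ is bounded above near the origin and the force does not vanish at contact, we prove that $\Phi_-=O(\varepsilon^3)$, whatever the number of cuts. If moreover the effective potential has positive curvature at the edge, then $\Phi_-\sim c\,\varepsilon^3$ with $c>0$, and $\Phi_-$ is asymptotic to the convolution of the density with the right large deviation function. The curvature condition holds whenever $V$ is concave on $(0,\infty)$ and $Q''(b)>0$. For every Riesz exponent $-1<k<2$ we compute $\lim\Phi_-/\varepsilon^3$, assuming $Q$ is $C^3$ near the edge when $k>1$. Finally, for the harmonic trap and $V$ concave and nondecreasing on $(0,\infty)$, we compute the whole function $\Phi_-$ and show that it determines $V$, up to a constant, at all distances below the diameter of the gas.

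## 1. Introduction

The Riesz gas consists of $n$ particles on the line which repel each other through $V_k(x)=\operatorname{sign}(k)|x|^k$, with $\log|x|$ for $k=0$. When a wall is pushed a distance $\varepsilon$ into such a gas, the energy typically grows like $\varepsilon^3$. This is called the third-order phase transition. For the log-gas it follows from the formula of Dean and Majumdar [2], and it matches the left tail of the Tracy–Widom law [3]. The same exponent was found for the jellium model [4]. Cunden, Facchi, Ligabò and Vivo proved it for Coulomb, Yukawa and one-cut logarithmic gases, and argued that it should be universal [5, 6]. Kethepalli et al. found it for harmonically confined Riesz gases with $-1<k<2$ [7, 8]. For Riesz gases against a flat wall in higher dimension, see [9, 10]. These works concern particular kernels.

Bouali [1] computed constrained equilibrium measures for $V_k$, and formulated the equilibrium problem for a general negative definite interaction. We study the transition in that setting. Consider the probability density

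$$\frac1{Z_n}\exp\Big(-\beta_n\Big(n\sum_iQ(x_i)-\sum_{i\ne j}V(x_i-x_j)\Big)\Big)$$

and the energy

$$E(\nu)=\int Q\,d\nu+\mathcal E(\nu),\qquad \mathcal E(\nu)=-\iint V(x-y)\,\nu(dx)\,\nu(dy).$$

A signed measure has *finite energy* if the last integral converges absolutely. We always assume the following.

**(H1)** $V$ is even, locally integrable and $C^2$ on $\mathbb R\setminus\{0\}$, with $V(0)=\lim_{x\to0}V(x)\in[-\infty,\infty)$. It is *admissible*: $\mathcal E(\eta)>0$ for every nonzero compactly supported signed measure $\eta$ of mass zero and finite energy.

**(H2)** $Q\in C^2(\mathbb R)$, and $Q(x)+Q(y)-2V(x-y)\to+\infty$ as $|x|+|y|\to\infty$.

Let $\mu$ be the probability measure minimizing $E$, let $K$ be its support, and let $b=\max K$. Let $\mu_\omega$ be the minimizer on $(-\infty,\omega]$. Define

$$\Phi_-(\omega)=E(\mu_\omega)-E(\mu),$$

$$\Phi_+(x)=Q(x)-Q(b)-2\int\big(V(x-y)-V(b-y)\big)\mu(dy),\qquad x\ge b.$$

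The first is the large deviation function of $\{x_{\max}\le\omega\}$ at speed $\beta_nn^2$; see [1] for $V_k$ and [11] for general large deviation principles. The second is the energy needed to pull one particle out to $x$. Our theorems concern these two functions.

The first result (Theorem 4.1) holds under one local condition.

**(H3)** $V''$ is bounded above on $(0,1)$, and $V'(0+)\in(0,+\infty]$.

This covers $V_k$ for $-1<k\le1$, the kernels $-e^{-|x|}$ and $\log|\sinh x|$, and their positive combinations. One may add any $C^2$ negative definite function, such as $1-\cos x$. We assume no scaling behaviour of $V$, no convexity of $Q$, and nothing about the shape of $K$. We show that $\Phi_-(b-\varepsilon)=O(\varepsilon^3)$ always holds. Put

$$D=\tfrac12Q''(b)-\int_{y<b}V''(b-y)\,\mu(dy)\in(-\infty,+\infty].$$

If $D>0$, we prove that

$$\lim_{\varepsilon\to0}\frac{\Phi_-(b-\varepsilon)}{\varepsilon^3}=\lim_{\varepsilon\to0}\frac1{\varepsilon^3}\int_{b-\varepsilon}^b\Phi_+(x+\varepsilon)\,\mu(dx)\in(0,\infty).\tag{1}$$

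The condition $D>0$ is automatic when $V$ is concave on $(0,\infty)$ and $Q''(b)>0$. It is also necessary for a cubic law if $V'(0+)<\infty$ or $V''$ is monotone near $0+$.

The interaction does not appear explicitly in (1). For the Airy edge, the density $\sqrt t/\pi$ and the right tail exponent $\frac43t^{3/2}$ have convolution $t^3/12$, which is the left tail exponent of the Tracy–Widom law. By (1), this relation holds throughout our class.

The second result (Theorem 5.1) gives the limit of $\Phi_-(b-\varepsilon)/\varepsilon^3$ for $V_k$ in the whole range $-1<k<2$. For $k>1$, where (H3) fails, we assume that $Q$ is $C^3$ near $b$. The limit is positive, for instance, when $Q(x)=|x|^\beta$ with $\beta\ge2$.

The third result (Theorems 6.1 and 6.2) concerns $Q(x)=x^2$ and $V$ concave and nondecreasing on $(0,\infty)$. We extend the Dean–Majumdar formula to all these interactions and solve the inverse problem: two of them have the same $\Phi_-$ if and only if they differ by a constant on $(0,2b)$.

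The proofs rest on the fact that under (H3), up to a continuous kernel, $-V''$ generates a symmetric Lévy process. Its Wiener–Hopf factorization transforms the edge of the gas into the edge of a jellium. From fluctuation theory we use the factorization itself [13, 14, 15], Vigon's identity [16], and the idea of using the renewal function as a barrier [17]. Semiconvexity of the effective potential is familiar from obstacle problems [18]. The differential system of Section 6 is that of Krein's theory of strings [19].

## 2. Factorization of the repulsion

We first recall the standard properties of the minimizers (see [1, Section 2] and [12, Chapter I] for the argument). For $\omega\le\infty$ the measure $\mu_\omega$ exists and is unique. The function

$$\zeta_\omega(x)=\int\Big(\tfrac12Q(x)+\tfrac12Q(y)-V(x-y)\Big)\mu_\omega(dy)-E(\mu_\omega)$$

is $\le0$ on the support of $\mu_\omega$, and $\ge0$ Lebesgue almost everywhere on $(-\infty,\omega]$. By (H2), the supports therefore stay in a fixed compact set when $\omega$ is bounded below. We write $\zeta=\zeta_\infty$. For a compactly supported probability measure $\nu$ of finite energy,

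$$E(\nu)-E(\mu_\omega)=2\int\zeta_\omega\,d\nu+\mathcal E(\nu-\mu_\omega).\tag{2}$$

Throughout, $\check u(t)=u(-t)$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

Assume (H3) in this section and the next. Choose $C_0\ge0$ with $V''\le C_0$ on $(0,1)$, and $r_0\in(0,1)$ so small that $V'(r_0)>C_0r_0$. Let $\theta_0:\mathbb R\to[0,1]$ be even, continuous, equal to $1$ near $0$ and supported in $[-r_0,r_0]$. Set

$$j=\theta_0\,(C_0-V'')\ge0 .$$

Let $V_*$ be the even function which equals $V-C_0x^2/2$ near $0$ and satisfies $V_*''=-j$ on $(0,\infty)$. Then $W=V-V_*$ is in $C^2(\mathbb R)$, and

$$q:=2V_*'(+\infty)\ge2\big(V'(r_0)-C_0r_0\big)>0 .$$

Up to an additive constant,

$$V_*(x)=\frac q2|x|-\int_0^\infty(y-|x|)_+\,j(y)\,dy.\tag{3}$$

Local integrability gives $\int y^2j(y)\,dy<\infty$. The kernels $(y-|x|)_+$ are positive definite, so two compactly supported measures of finite energy have finite mutual energy. The distribution $V_*''$ has compact support, and its Fourier transform is

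$$\Psi(\xi)=q+2\int_0^\infty(1-\cos\xi y)\,j(y)\,dy .$$

Let $X$ be the symmetric pure jump Lévy process with jump density $j$, let $\overline X$ be its running supremum, and let $e$ be an independent exponential time of rate $q$. We use two classical facts; see [13, Chapter VI] and [14], and [15, Chapters XII and XVIII] for the jump chain when $\int j<\infty$.

**(WH1)** $\mathbb E\exp(-z\overline X_e)=\sqrt q/\kappa(z)$, where $\kappa(z)=\sqrt q+dz+\int_0^\infty(1-e^{-zt})\Pi(dt)$ is a Bernstein function and $|\kappa(i\xi)|^2=\Psi(\xi)$.

**(WH2)** On $[0,e]$, the path before the time of the supremum is independent of the path after that time, viewed from the supremum.

**Lemma 2.1.** *Let $U=q^{-1/2}\,\mathbb P(\overline X_e\in\cdot)$. For $t>0$ put*

$$n(t)=\int j(t+r)\,U(dr),\quad h(t)=\sqrt q+\int_t^\infty n,\quad H(t)=U([0,t]),\quad I(t)=\int_0^th,$$

*and extend these functions by zero to $t<0$. Then $\int t\,n(t)\,dt<\infty$. The distribution $g=h'$ is supported in $[0,r_0]$, and*

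$$V_*''=g*\check g,\qquad g*U=\delta_0,\qquad t\le H(t)I(t)\le2t.\tag{4}$$

*Proof.* Since $\Psi(\xi)=o(\xi^2)$, we have $d=0$. Let $g$ be the distribution on $[0,\infty)$ with Laplace transform $\kappa$. The first two identities in (4) restate (WH1), and they give $g=V_*''*\check U$. On $(0,\infty)$ this reads $\Pi(dt)=n(t)\,dt$. Hence $g=h'$. Finally $(I*U)(t)=t$ for $t\ge0$, and

$$(I*U)(t)\le I(t)H(t)\le(I*U)(2t).\qquad\square$$

Note that $n$ is continuous on $(0,\infty)$. Let $\eta$ be compactly supported, of mass zero and finite energy, and put $F(t)=\eta((-\infty,t])$. Then $h*\eta=g*F$. By (3), Plancherel's formula and an integration by parts,

$$\mathcal E(\eta)=\|g*F\|^2+\iint W''(x-y)F(x)F(y)\,dx\,dy.\tag{5}$$

Since $F=U*(g*F)$, we have $\mathcal E(\eta)\le C\|h*\eta\|^2$ for $\eta$ supported in a fixed compact set. In the other direction the following holds.

**Lemma 2.2.** *As $\varepsilon\to0$, uniformly over such $\eta$ supported in a fixed compact set,*

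$$\int_0^\varepsilon(h*\eta)^2\le(1+o(1))\,\mathcal E(\eta).$$

*Proof.* Let $\mathcal Q(F)$ be the right side of (5), for compactly supported $F\in L^2$ with $g*F\in L^2$. By mollification and (H1), $\mathcal Q\ge0$. So $\sqrt{\mathcal Q}$ is a translation invariant seminorm. If $\mathcal Q(F)=0$, the same is then true of every mollification of $F$, and (H1) gives $F=0$.

Suppose the lemma fails. Then there are $\delta>0$, $\varepsilon_m\to0$ and $u_m=g*F_m$ with $\|u_m\|=1$ and $\int_0^{\varepsilon_m}u_m^2\ge(1+\delta)\mathcal Q(F_m)$. Along a subsequence, $F_m\to F$ and $u_m\to u=g*F$ weakly. The last term of (5) is weakly continuous, so

$$\mathcal Q(F_m)\to1-\|u\|^2+\mathcal Q(F).$$

The restriction of $u_m$ to the complement of $[0,\varepsilon_m]$ also tends weakly to $u$, so $\limsup\int_0^{\varepsilon_m}u_m^2\le1-\|u\|^2$. It follows that $\|u\|=1$ and $\mathcal Q(F)=0$, a contradiction. $\square$

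**Lemma 2.3.** *Let $\theta\in C_c^\infty(\mathbb R)$ take values in $[0,1]$ and equal $1$ near $0$. Then $g*(\theta U)=\delta_0+R$, where $R$ is integrable, compactly supported, and continuous to the right of the support of $\theta$. The measure $\theta U$ has finite energy.*

*Proof.* For smooth $u$ we have $(g*u)(t)=\sqrt q\,u(t)+\int(u(t)-u(t-r))\,n(r)\,dr$. Hence $R=g*(\theta U)-\theta\,(g*U)$ is the function

$$R(t)=\int_{[0,t)}\big(\theta(t)-\theta(y)\big)\,n(t-y)\,U(dy).$$

It is integrable because $\int t\,n(t)\,dt<\infty$, and its other properties follow from those of $n$. Moreover $\Psi|\widehat{\theta U}|^2=|1+\hat R|^2$ is bounded. Therefore $\int\xi^{-2}(\Psi-q)|\widehat{\theta U}|^2d\xi<\infty$, which by (3) means finite energy. $\square$

**Lemma 2.4.** *Let $0<\delta'<\delta$ and $A\ge0$. Let $w$ be bounded, with $w=0$ on $(-\infty,0)$, $w\le0$ on $(\delta',\infty)$, and $V_*''*w\le A$ on $(0,\delta)$ in the sense of distributions. Then*

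$$g*w_+\le Aq^{-1/2}\,\mathbf 1_{(0,\infty)}.$$

*In particular $w\le0$ if $A=0$.*

*Proof.* For smooth $u$,

$$(V_*''*u)(t)=qu(t)+\int_0^\infty\big(2u(t)-u(t+y)-u(t-y)\big)j(y)\,dy .$$

Thus $V_*''*\phi(u)\le\phi'(u)\,(V_*''*u)$ for smooth convex $\phi$ with $\phi(0)=0$. Apply this to mollifications of $w$, with $0\le\phi'\le1$ and $\phi$ tending to the positive part. We get $V_*''*w_+\le A$ on $(0,\delta)$. On $(\delta',\infty)$ the function $w_+$ vanishes, so $V_*''*w_+\le0$ there.

Convolution with $\check U$ only uses values to the right. Hence $g*w_+\le Aq^{-1/2}$ on $(0,\infty)$. The primitive $h*w_+$ is continuous and vanishes on $(-\infty,0]$, so the stated inequality holds on $\mathbb R$. For $A=0$, convolve it with $U$. $\square$

## 3. The equilibrium measure near its edge

In the proofs of Sections 3–5 we use the coordinate $t=b-x$, keeping the letters $Q,\mu,K,\zeta$. Thus $\min K=0$, and the wall confines the gas to $[\varepsilon,\infty)$. We write $\Phi(\varepsilon)=\Phi_-(b-\varepsilon)$ and $m(\varepsilon)=\mu([0,\varepsilon])$. Put

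$$s_0=\tfrac12Q''-W''*\mu,\qquad s=V_*''*\mu,\qquad f=h*\mu,\qquad p=f'=g*\mu .$$

The function $s_0$ is continuous, $\zeta''=s_0-s$, and $p$ is compactly supported in $[0,\infty)$.

**Proposition 3.1.** *The distributions $s$ and $p$ are finite signed measures, with $s\le s_0\mathbf 1_K$ and $p\le C$. The measure $\mu$ has a density $\rho\le CH$. The functions $f$ and $\zeta$ are continuous, $\zeta\ge0$, $\zeta=0$ on $K$, and*

$$\zeta(t)+\zeta(-t)\le C\,t\,I(t),\qquad0<t\le1.\tag{6}$$

*Proof.* Let $J$ be a component of $\mathbb R\setminus K$. On $J$ we have $\zeta\ge0$ and $\zeta''=s_0+j*\mu\ge s_0$. Since $V_*$ is nondecreasing in $|x|$, monotone convergence shows that $\zeta(t)\to\zeta(\alpha)$ when $t\in J$ tends to a finite endpoint $\alpha$. As $\zeta(\alpha)\le0$, this limit is zero. The inward derivative at $\alpha$ is then finite and nonnegative, so $(\zeta\mathbf 1_J)''\ge s_0\mathbf 1_J$ on $\mathbb R$.

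Since $\zeta=0$ almost everywhere on $K$, summing over $J$ gives $\zeta''\ge s_0\mathbf 1_{\mathbb R\setminus K}$. This means $s\le s_0\mathbf 1_K$. Consequently $p=\check U*s\le C$ and $\mu=U*p\le CH$. As $\rho$ is bounded, $f$ and $\zeta$ are continuous, and the conditions on $\zeta$ hold everywhere.

For (6), put $d_t=g*\mathbf 1_{[0,t]}=h-h(\cdot-t)$. It is positive on $(0,t)$ and nonpositive on $(t,\infty)$, and $\|d_t\|_{L^1}\le2I(t)$. Convolve $\zeta''=s_0-\check g*g*\mu$ with $\mathbf 1_{[0,t]}*\mathbf 1_{[-t,0]}$ and evaluate at $0$:

$$\zeta(t)+\zeta(-t)=O(t^2)-\int_0^\infty d_t(r)\big(f(r)-f(r-t)\big)\,dr .$$

For $r<t$ the integrand is nonnegative. For $r>t$ we use $d_t\le0$ and $f(r)-f(r-t)\le Ct$. Since $I(t)\ge\sqrt q\,t$, (6) follows. $\square$

**Proposition 3.2.** *Assume $D>0$ and take $r_0$ small enough. Then $K$ contains an interval $[0,\delta]$. On a smaller interval $[0,\delta_0]$, $p$ is a continuous function, and $\gamma=p(0+)>0$. As $t\to0+$,*

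$$f(t)\sim\gamma t,\qquad\rho(t)\sim\gamma H(t),\qquad\zeta(-t)\sim\gamma\int_0^tI .\tag{7}$$

*Proof.* *a) There are no gaps near the edge.* We have $W''=(1-\theta_0)V''+\theta_0C_0$, and $\mu$ has no atoms. By Fatou's lemma $\liminf_{r_0\to0}s_0(0)\ge D$. So for small $r_0$ we have $s_0>0$ on some $[0,\delta]$. Since $0$ is not isolated in $K$, we may take $\delta\in K$. On a gap of $K$ inside $[0,\delta]$, the function $\zeta$ would be nonnegative, strictly convex, and zero at both ends, which is impossible. Hence $[0,\delta]\subset K$, and $s=s_0$ on $(0,\delta)$.

*b) Two barriers.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $t\le\delta/2$ and to $1$ for $t\ge3\delta/4$. For $c>0$ put

$$w_c=c\,(H-q^{-1/2}\psi)-\rho .$$

By (4), $V_*''*H=\sqrt q$ on $(0,\infty)$. Therefore $V_*''*w_c\le C_1c-s_0$ on $(0,\delta)$, and Lemma 2.4 applies.

For small $c$ we may take $A=0$, and obtain $\rho\ge cH$ on $(0,\delta/2)$. For large $c$ we have $(w_c)_+=cH-\rho$ on $(-\infty,\delta/2)$, so $g*(w_c)_+=c-p$ on $(0,\delta/2)$. Thus $p$ is bounded below there. It has no atom at $0$, since $f$ is continuous. So $p$ is a bounded function on $[0,\delta/2)$.

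*c) Continuity of $p$.* Take $\theta$ as in Lemma 2.3, supported in $(-\delta/8,\delta/8)$. Convolving $s=\check g*p$ with the reflection of $\theta U$ gives

$$p(t)=\int s_0(t+r)\,\theta(r)\,U(dr)-\int R(y-t)\,p(dy),\qquad0<t<\delta/8 .$$

The first term is continuous. In the second, the part $y\le3\delta/8$ is the convolution of an integrable function with a bounded one. In the part $y>3\delta/8$ the kernel $R$ is continuous. Hence $p$ is continuous on $[0,\delta/8]$. Since $f'=p$ and $\rho=U*p$, we get $f(t)/t\to\gamma$ and $\rho(t)/H(t)\to\gamma$. By b), $\gamma>0$.

*d) The effective potential.* For small $r>0$ and $x$ near $0$,

$$\zeta'(x+r)-\zeta'(x)=\int_x^{x+r}s_0-\int d_r(y-x)\,p(dy).$$

The right side is continuous in $x$, as in c). Since $\zeta'=0$ on $(0,\delta)$, it follows that $\zeta'$ is continuous near $0$. Subtract the identity at $x=0$ from the one at $x=-r$:

$$-\zeta'(-r)=o(r)+\int_0^\infty\big(d_r(y)-d_r(y+r)\big)\,p(dy).$$

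On $(0,\infty)$ the kernel has integral $I(r)$ and $L^1$ norm at most $4I(r)$. For fixed $y_0>0$ it is $o(r)$ uniformly on $[y_0,\infty)$, because it is a second difference of the $C^1$ function $h$. It vanishes for $y>r_0+r$. As $I(r)\ge\sqrt q\,r$, we get $-\zeta'(-r)\sim\gamma I(r)$. Integration completes the proof. $\square$

## 4. Large deviations of the maximal particle

**Theorem 4.1.** *Assume (H1), (H2) and (H3).*

1. *$\Phi_-(b-\varepsilon)=O(\varepsilon^3)$ as $\varepsilon\to0+$.*
2. *If $D>0$, then (1) holds, and both limits equal $\gamma^2/3$. This is the case if $V$ is concave on $(0,\infty)$ and $Q''(b)>0$.*
3. *Suppose that $V'(0+)<\infty$, or that $V''$ is monotone near $0+$. If $D\le0$, then $\liminf_{\varepsilon\to0}\Phi_-(b-\varepsilon)/\varepsilon^3=0$.*

*Proof.* 1) Let $\lambda=\rho\mathbf 1_{[0,\varepsilon]}$. Let $\nu$ be obtained from $\mu$ by translating $\lambda$ by $\varepsilon$. Then $h*(\nu-\mu)=-d_\varepsilon*\lambda$, so

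$$\mathcal E(\nu-\mu)\le CI(\varepsilon)^2\|\lambda\|^2\le CI(\varepsilon)^2H(\varepsilon)\,m(\varepsilon).$$

By (6), $\int\zeta\,d\nu\le C\varepsilon I(\varepsilon)m(\varepsilon)$. Using (2), (4) and $m(\varepsilon)\le C\varepsilon H(\varepsilon)$, we get

$$\Phi(\varepsilon)\le C\,\varepsilon\,I(\varepsilon)\,m(\varepsilon)\le C\varepsilon^3.\tag{8}$$

2) Let $\nu$ be the minimizer on $[\varepsilon,\infty)$. Since $h*\nu=0$ on $(0,\varepsilon)$, formula (2) and Lemma 2.2 give

$$\Phi(\varepsilon)\ge(1-o(1))\int_0^\varepsilon f^2=\Big(\frac{\gamma^2}3+o(1)\Big)\varepsilon^3 .$$

For the upper bound we proceed as in the jellium model, with $p$ in place of the density: the mass of $p$ beyond the wall is moved onto the wall. Choose $\delta_1$ such that $[0,2\delta_1]\subset K$ and $p>0$ on this interval. Take $\theta$ as in Lemma 2.3, supported in $(-\delta_1,\delta_1)$. For $\varepsilon$ so small that $\theta=1$ on $[0,\varepsilon]$, put

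$$\nu=\mu+(\theta U)*\big(f(\varepsilon)\,\delta_\varepsilon-p\,\mathbf 1_{[0,\varepsilon]}\big).$$

The added term has mass zero and finite energy, and is supported in $[0,2\delta_1]$. Since $\mu=U*p$, the measure $\nu$ is nonnegative and vanishes on $[0,\varepsilon)$. It is carried by $K$, so $\int\zeta\,d\nu=0$.

With $f_\varepsilon=f\mathbf 1_{[0,\varepsilon]}$, the primitive of $\nu-\mu$ is $F=-(\theta U)*f_\varepsilon$. So the last term of (5) is $O(\|f_\varepsilon\|_{L^1}^2)=O(\varepsilon^4)$, and

$$g*F=-f_\varepsilon-R*f_\varepsilon .$$

Write $R=R_1+R_2$, with $\|R_1\|_{L^1}$ arbitrarily small and $R_2\in L^2$. Then

$$\|R*f_\varepsilon\|\le\|R_1\|_{L^1}\|f_\varepsilon\|+O(\varepsilon^2),$$

so $\|R*f_\varepsilon\|=o(\varepsilon^{3/2})$. Hence $\Phi(\varepsilon)\le(\gamma^2/3+o(1))\,\varepsilon^3$.

For the second limit in (1), note that $\Phi_+=2\zeta$. Let $\mathbf 1$ denote the indicator of $(0,\infty)$. By (4), $I*H=\mathbf 1*\mathbf 1*\mathbf 1$. So (7) gives

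$$2\int_0^\varepsilon\zeta(t-\varepsilon)\,\rho(t)\,dt\sim2\gamma^2(\mathbf 1*I*H)(\varepsilon)=\frac{\gamma^2}3\,\varepsilon^3 .$$

3) Suppose $\Phi(\varepsilon)\ge c\varepsilon^3$ for all small $\varepsilon$. We show that $D=s_0(0)+\int j\,d\mu$ is positive. By (8) and (4), $m(\varepsilon)\ge c'\varepsilon H(\varepsilon)\ge c'\int_0^\varepsilon H$.

If $V'(0+)<\infty$, then $j$ is integrable and $H(0)>0$. The inequality $s\le s_0\mathbf 1_K$ gives

$$\Big(q+\int_{\mathbb R}j\Big)\rho\le s_0+j*\rho\quad\text{on }K.\tag{9}$$

The right side is continuous and equals $D$ at $0$. So $D\le0$ would force $m(\varepsilon)=o(\varepsilon)$, which is excluded.

If $V'(0+)=\infty$, then $\Psi$ and $\kappa$ are unbounded, so $\int_0^\infty jH=\int_0^\infty n=\infty$. In this case $j$ is nonincreasing near $0+$. The lower bound on $m$ then gives $\int j\,d\mu=\infty$, that is, $D=+\infty$. $\square$

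When $V''$ is bounded above near the origin, the condition $V'(0+)>0$ is exactly what rules out a transition of second order.

**Proposition 4.2.** *Assume (H1), with $V''$ bounded above on $(0,1)$ and $V'(0+)\le0$. Then for $Q(x)=\lambda x^2$ with $\lambda$ large, $\Phi_-(b-\varepsilon)=\lambda\varepsilon^2$.*

*Proof.* Here $V(0)$ is finite, and we may take $V(0)=0$. Then $V(x)\le Cx^2$ near $0$. The function $\sqrt{2V(x)}=\mathcal E(\delta_x-\delta_0)^{1/2}$ is subadditive, so this bound holds everywhere. For $\lambda>4C$, (H2) holds and $E(\nu)\ge\lambda(\int x\,d\nu)^2$, with equality for Dirac masses. Hence $\mu=\delta_0$ and $\mu_{-\varepsilon}=\delta_{-\varepsilon}$. $\square$

## 5. Riesz repulsion

Put $c_k=2\,\Gamma(1+k)\,|\sin(\pi k/2)|$ for $k\neq0$, and $c_0=\pi$. Put

$$\Theta_k=1\quad(k\le1),\qquad\Theta_k=\frac{16k}{(3-k)(1+k)^3}\quad(k>1).$$

**Theorem 5.1.** *Let $V=V_k$ with $-1<k<2$, and let $Q$ satisfy (H2). If $k>1$, assume also that $Q$ is $C^3$ near $b$. Then the limit*

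$$M=\lim_{\varepsilon\to0}\varepsilon^{-(3-k)/2}\,\mu([b-\varepsilon,b])$$

*exists in $[0,\infty)$, and*

$$\lim_{\varepsilon\to0}\frac{\Phi_-(b-\varepsilon)}{\varepsilon^3}=\frac{\Theta_k\,c_k}3\,\Gamma\Big(\frac{5-k}2\Big)^2M^2 .$$

*For $k\le1$, $M>0$ if and only if $D>0$. For $k>1$, $M>0$ whenever $Q''(b)=\max_KQ''$. In particular $M>0$ for $Q(x)=|x|^\beta$ with $\beta\ge2$.*

For $k>1$ the constrained gas has an atom at the wall, followed by a gap. This was found for the harmonic trap in [7]. To prove the theorem we need the corresponding local problem. For $1<k<2$ put

$$a=\frac{k-1}2\in\Big(0,\frac12\Big),\qquad h(t)=\frac{\sqrt{c_k}\;t_+^a}{\Gamma(1+a)},\qquad N=\sqrt{c_k}\,\Gamma(1-a),\qquad L=\frac{1+2a}{1-a^2}.$$

By Fourier transform, $V_k''=h'*(h')^{\vee}$, and $\mathcal E(\eta)=\|h*\eta\|^2$ for compactly supported $\eta$ of mass zero. Also $h*t_+^{-a}=Nt_+$.

**Lemma 5.2.** *Let $1<k<2$. Every positive measure $\nu$ on $[1,\infty)$ satisfies*

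$$\int_0^L\big((h*\nu)(t)-t\big)^2dt\ge\frac{\Theta_k}3 .$$

*Equality holds for a positive measure $\nu_0$ with $(h*\nu_0)(t)=t$ for $t\ge L$. It consists of a positive atom at $1$ and of the density*

$$\frac1N\,(t-L)^{-a}\Big(1-\frac{aL}{t-1}\Big),\qquad t>L .$$

*Proof.* Let $G(t)=L\big((t-1)_+/(L-1)\big)^a$ for $t\le L$, and $G(t)=t$ for $t\ge L$. Put $P(t)=G(t)-t$ on $[0,L]$. The value of $L$ gives

$$\frac L{2a+1}=\frac1{a+1}+\frac{L-1}{a+2},$$

which means $\int_1^LP(r)(r-1)^a\,dr=0$. Hence

$$\int_0^LP^2=-\int_0^LtP=\frac{L^3}3-\frac{L^2(L-1)}{2a+1}=\frac{1+2a}{3(1-a)(1+a)^3}=\frac{\Theta_k}3 .$$

On $[1,L]$ the function $P$ is concave, with $P(1)<0=P(L)$ and weighted integral zero. So it is first negative and then positive. For $y\ge1$ the ratio $(r-y)_+^a/(r-1)^a$ is nondecreasing in $r$. Therefore $\int_1^LP(r)(r-y)_+^a\,dr\ge0$. Integrating against $\nu(dy)$ gives $\int_0^LP\,(h*\nu-t)\ge\int_0^LP^2$, and the inequality follows from Cauchy–Schwarz.

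The solution of $h*\nu_0=G$ is given by $N\nu_0([0,t])=\int_0^tG'(r)(t-r)^{-a}dr$. This is a positive constant for $1<t<L$. For $t>L$, differentiation and the identity

$$\int_1^La(r-1)^{a-1}(t-r)^{-1-a}\,dr=\frac1{t-1}\Big(\frac{L-1}{t-L}\Big)^a$$

give the stated density. It is nonnegative because $aL\le L-1$. $\square$

*Proof of Theorem 5.1.* **The case $k\le1$.** Here $\Psi(\xi)\sim c_k|\xi|^{1-k}$ at infinity. Poisson's formula for $\log|\kappa|$ gives, as $z\to+\infty$,

$$\kappa(z)=\exp\Big(\frac1\pi\int_0^\infty\frac{\log\Psi(z\xi)}{1+\xi^2}\,d\xi\Big)\sim\sqrt{c_k}\,z^{(1-k)/2}.$$

By Karamata's theorem [15, Section XIII.5],

$$H(t)\sim\frac{t^{(1-k)/2}}{\sqrt{c_k}\;\Gamma(\frac{3-k}2)} .$$

If $D>0$, (7) gives $\gamma=\sqrt{c_k}\,\Gamma(\frac{5-k}2)M$, and Theorem 4.1 applies. If $D\le0$, then $M=0$. For $k=1$ this follows from (9). For $k<1$ it follows from $\int t^{k-2}\mu(dt)<\infty$, which gives $m(\varepsilon)=O(\varepsilon^{2-k})$. In both cases (8) gives $\Phi(\varepsilon)=o(\varepsilon^3)$.

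**The case $k>1$.** Now $\zeta$ is continuous, nonnegative, and zero on $K$. Put $s=V_k''*\mu$, $f=h*\mu$ and $p=h'*\mu$.

*a) Preliminaries.* At a point of $K$ the second differences of $\zeta$ are nonnegative. Fatou's lemma gives $s\le\frac12Q''$ on $K$. On each component of $\mathbb R\setminus K$, the function $s$ is convex and continuous up to the endpoints, and it tends to $0$ at infinity. Hence

$$0<s\le\tfrac12\max_KQ''\quad\text{on }\mathbb R.\tag{10}$$

So $\mu$ has no atoms, and $\zeta''=\frac12Q''-s$ is locally bounded. From $s=(h')^\vee*p$ and Fubini's theorem,

$$Nf(t)=\int_0^\infty s(r)\,e_t(r)\,dr,\qquad e_t(r)=r^{-a}-(r-t)^{-a}\mathbf 1_{r>t}.\tag{11}$$

The kernel $e_t$ is integrable, with integral zero.

*b) Suppose that $\zeta$ vanishes on some interval $[0,\delta]$.* Taking $\delta$ small, $s=\frac12Q''$ is $C^1$ there. Write $s=s_1+s_2$ on $(0,\infty)$, where $s_1$ is $C^1$ with compact support in $[0,\infty)$ and $s_2$ vanishes near $0$. In (11), $s_2$ contributes a smooth function of $t$ near $0$. The contribution of $s_1$ has derivative $-\int_0^\infty s_1'(r+t)\,r^{-a}dr$. So $p$ is Hölder continuous of exponent $1-a$ on a right neighbourhood of $0$.

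Let $\gamma=p(0+)\ge0$. Since $1-a>a$, we can differentiate $Nm(t)=\int_0^tp(t-r)\,r^{-a}dr$. We find that near $0$ the measure $\mu$ has density

$$\rho(t)=\frac\gamma N\,t^{-a}+O(t^{1-2a}).$$

Thus $M$ exists, $\gamma=\sqrt{c_k}\,\Gamma(\frac{5-k}2)M$, and $f(t)=\gamma t+o(t)$. Formula (2) and Lemma 5.2, rescaled, give $\liminf\Phi(\varepsilon)/\varepsilon^3\ge\gamma^2\Theta_k/3$.

For the upper bound we use

$$\|h*(\delta_x-\delta_y)\|=\sqrt2\,|x-y|^{k/2}.\tag{12}$$

The signed measure $\eta=\nu_0-N^{-1}t_+^{-a}\,dt$ has density $O(t^{-2-a})$ at infinity. Its mass is zero, since $h*\eta$ vanishes beyond $L$. Let $\eta_\ell$ be obtained from $\eta$ by moving its part on $(\ell,\infty)$ to the point $1$. For large $\ell$ the atom at $1$ stays positive. By (12) and Minkowski's inequality, $\|h*(\eta-\eta_\ell)\|=O(\ell^{-1/2})$.

Dilate $\eta_\ell$ by $\varepsilon$, multiply it by $(1-\tau)\gamma\varepsilon^{1-a}$ with $0<\tau<1$, and add it to $\mu$. For small $\varepsilon$ the result is a probability measure carried by $\{\zeta=0\}$. Its mass on $[0,\varepsilon)$ is at most $C\tau\varepsilon^{1-a}$. Move that mass to the point $\varepsilon$. Since $1-a+k/2=3/2$, (2) and (12) give

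$$\limsup_{\varepsilon\to0}\sqrt{\Phi(\varepsilon)/\varepsilon^3}\le\gamma\sqrt{\Theta_k/3}+C\ell^{-1/2}+C\tau .$$

Now let $\ell\to\infty$ and $\tau\to0$.

*c) Suppose that $\zeta$ vanishes on no interval $[0,\delta]$.* Since $0$ is not isolated in $K$, there is a sequence of components $J$ of $\{\zeta>0\}$ shrinking to $0$. Let $v=\theta\zeta$, where $\theta\ge0$ is a smooth cutoff equal to $1$ near $0$. Let $\mathcal A=(-\Delta)^{1+a}$. We have $c_k\mu=(-\Delta)^as$, and $s+v''$ is bounded on $\mathbb R$ and $C^1$ near $0$. Therefore

$$c_k\mu=\mathcal Av+u,\qquad u\text{ bounded near }0.\tag{13}$$

Off the diagonal, $\mathcal A$ has the *positive* kernel $c|x-y|^{-2-k}$ (compare [20]).

The functions $v$ and $\zeta_J=\zeta\mathbf 1_J$ lie in the Sobolev space $H^2$, so we may test (13) against $\zeta_J$. We have $\int\zeta_J\,d\mu=0$ and $\langle\mathcal A\zeta_J,\zeta_J\rangle\ge0$. The cross term is given by the kernel; to see this, translate the left and right parts of $v-\zeta_J$ away from $J$ and use monotone convergence. Hence

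$$\int\zeta_J(x)\int_{\mathbb R\setminus J}\frac{v(y)}{|x-y|^{2+k}}\,dy\,dx\le C\int\zeta_J .$$

So the inner integral is at most $C$ at some point of $J$. Letting $J$ shrink to $0$, Fatou's lemma gives

$$\int v(y)\,|y|^{-2-k}\,dy<\infty.\tag{14}$$

Next test (13) against $\phi(t/\varepsilon)$, where $\phi\in C_c^\infty$ and $\phi\ge\mathbf 1_{[0,1]}$. Since $|\mathcal A[\phi(\cdot/\varepsilon)](y)|\le C\varepsilon|y|^{-2-k}$, we get $m(\varepsilon)\le C\varepsilon$. So $M=0$. Spread this mass uniformly on $[\varepsilon,2\varepsilon]$. By (2) and (14),

$$\Phi(\varepsilon)\le C\int_\varepsilon^{2\varepsilon}\zeta+C\varepsilon^{2+k}=O(\varepsilon^{2+k})=o(\varepsilon^3).$$

*d) Positivity.* Suppose $Q''(0)=\max_KQ''$. By (10), $\sigma=\frac12Q''(0)-s$ is nonnegative and bounded, with a positive limit at infinity. For small $t\in K$ we have $\zeta'(t)=\zeta'(0)=0$, so $\int_0^t\sigma=O(t^2)$. Splitting at $r=t^2$ gives $\int_0^t\sigma(r)r^{-a}dr=O(t^{2-2a})=o(t)$. By (11),

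$$Nf(t)=-\int\sigma e_t\ge at\int_1^\infty\sigma(r)\,r^{-1-a}dr-o(t)\ge ct$$

for these $t$. Since $f(t)\le h(t)m(t)$, we conclude that $M>0$.

For $Q(x)=|x|^\beta$ with $\beta\ge2$, the measure $\mu$ is symmetric and has no atoms. So $Q''(b)=\max_KQ''>0$, and $M>0$ for every $k$. $\square$

## 6. Generalized Dean–Majumdar function

We return to the original coordinate. In this section $Q(x)=x^2$, and $V$ satisfies (H1) and is concave and nondecreasing on $(0,\infty)$. Then (H2) and (H3) hold.

No truncation is needed now. Let $X$ be the symmetric pure jump Lévy process with jump density $j=-V''$, and let $q=2V'(+\infty)\ge0$. Let $\overline X_t$ and $\underline X_t$ be its supremum and infimum, and $\mathcal R_t=\overline X_t-\underline X_t$ its range. Let $G_r$ be the Green operator of $X$, killed at rate $q$ and on leaving $(-r,r)$. Since $q>0$ or $j\not\equiv0$, the mean lifetime $\sigma_r=G_r1$ is bounded. The operator $G_r$ is bounded and symmetric on $L^2(-r,r)$. Define

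$$T(r)=\int_{-r}^r\sigma_r=\int_0^\infty e^{-qt}\,\mathbb E(2r-\mathcal R_t)_+\,dt .$$

This function is convex and increases from $0$ to $\infty$. Its left derivative is

$$A(r)=2\int_0^\infty e^{-qt}\,\mathbb P(\mathcal R_t<2r)\,dt>0 .$$

**Theorem 6.1.** *Under these assumptions the edge $b$ is the solution of $T(b)=1$, and $\mu$ has density $\sigma_b$. For $\omega\le b$,*

$$\Phi_-(\omega)=2\int_\omega^b\max_{0\le r\le b}\,(r-y)\big(1-T(r)\big)\,dy.\tag{15}$$

For $V_k$ with $-1<k\le1$, scaling gives $T(r)=(r/b)^{2-k}$. For $k=0$, where $b=\sqrt2$, formula (15) gives the Dean–Majumdar value $\Phi_-(0)=\frac12\log3$.

*Proof.* Let $\tau$ be the exit time from $(-r,r)$. For $\phi\in C_c^\infty(\mathbb R)$, Dynkin's formula reads

$$G_r(V''*\phi)(x)=\phi(x)-\mathbb E_x\big[e^{-q\tau}\phi(X_\tau)\big].\tag{16}$$

Integrate over $(-r,r)$ and use the symmetry of $G_r$. We find that $V''*\sigma_r\le\mathbf 1_{(-r,r)}$ on $\mathbb R$, with equality on $(-r,r)$. So for a suitable constant, the even function

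$$\Lambda_r(x)=\tfrac12x^2-(V*\sigma_r)(x)+\text{const}$$

is convex and vanishes on $[-r,r]$. Expanding the energy as in (2) shows that $\sigma_r/T(r)$ is the equilibrium density for the potential $x^2/T(r)$. This proves the first assertion. By (6), it also shows that $\Lambda_r$ is $C^1$.

Let $\omega<b$. As in Proposition 3.1, $\zeta_\omega$ is strictly convex off the support of $\mu_\omega$. It tends to zero at the ends of every gap, and at the left end of the support. So the support is an interval. Its right end is $\omega$; otherwise convexity would give $\zeta_\omega\ge0$ almost everywhere on $\mathbb R$, and (2) would give $\mu_\omega=\mu$. Write the support as $[\omega-2r_\omega,\omega]$. Up to a null set, $\zeta_\omega$ is continuous and nonincreasing on $(-\infty,\omega]$, and zero on the support.

Let $\bar x_\omega$ be the mean of $\mu_\omega$. For $r>0$ consider

$$Y(c)=\int\zeta_\omega(x)\,\sigma_r(x-c)\,dx=\frac{T(r)}2c^2+\int\Big(\Lambda_r(y-c)-\frac{(y-c)^2}2\Big)\mu_\omega(dy)+\text{const}.$$

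It is $C^1$, and nonincreasing for $c\le\omega-r$. Therefore

$$0\ge Y'(\omega-r)=(r-\omega)\big(1-T(r)\big)+\bar x_\omega-\int\Lambda_r'(y-\omega+r)\,\mu_\omega(dy).$$

The integrand is nonpositive, so $-\bar x_\omega\ge(r-\omega)(1-T(r))$.

Equality holds at $r=r_\omega$. This is clear if $r_\omega=0$. If $r_\omega>0$, the integral vanishes, and $Y(\omega-r-t)=o(t)$ as $t\to0+$ because $\sigma_r$ is bounded. Hence

$$-\bar x_\omega=\max_{0\le r\le b}(r-\omega)\big(1-T(r)\big),$$

where values $r>b$ are omitted because they give negative terms.

Finally, translating $\mu_\omega$ gives $\Phi_-(\omega+t)\le\Phi_-(\omega)+2t\bar x_\omega+t^2$ for all real $t$. Since $\bar x_\omega$ is continuous, $\Phi_-'(\omega)=2\bar x_\omega$. This proves (15). $\square$

**Theorem 6.2.** *Let $V$ and $\widetilde V$ satisfy the assumptions of this section, and let $b$ be the edge for $V$. They have the same function $\Phi_-$ if and only if $V-\widetilde V$ is constant on $(0,2b)$.*

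*Proof.* Jumps longer than $2b$ always leave $(-b,b)$, so they act as killing. Thus $G_r$, for $r\le b$, depends only on $j$ restricted to $(0,2b)$ and on $q+2\int_{2b}^\infty j=2V'(2b)$. With (15), this proves sufficiency. We prove necessity in three steps.

*a) $\Phi_-$ determines $T$ on $[0,b]$.* The edge $b$ is the smallest zero of $\Phi_-$. For $0<r<b$,

$$1-T(r)=\min_{\omega<r}\frac{-\Phi_-'(\omega)}{2(r-\omega)} .$$

Indeed, (15) gives the inequality $\le$. For $\omega=r-(1-T(r))/A(r)$, concavity of $1-T$ shows that the maximum in (15) is attained at $r$, which gives equality.

*b) $T$ determines $G_b$.* For real $u,v$, let $\mathcal G_r(u,v)=\langle e^{ux},G_re^{vx}\rangle$. Then

$$\mathcal G_r(u,v)=\int_0^\infty e^{-qt}\,\mathbb E\Big[e^{vX_t}\int_{-r-\underline X_t}^{r-\overline X_t}e^{(u+v)x}dx\,;\ \mathcal R_t<2r\Big]dt .$$

This is locally absolutely continuous in $r$. Put

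$$\mathcal N_r(u,v)=\int_0^\infty e^{-qt}\,\mathbb E\Big[e^{u(r-\overline X_t)+v(r-\overline X_t+X_t)};\ \mathcal R_t<2r\Big]dt .$$

Since $-X$ has the law of $X$,

$$(u+v)\,\mathcal G_r=\mathcal N_r(u,v)-\mathcal N_r(-u,-v),\qquad\partial_r\mathcal G_r=\mathcal N_r(u,v)+\mathcal N_r(-u,-v).$$

The event $\mathcal R_t<2r$ says that the path stays within $2r$ of its supremum both before and after the time of that supremum. By (WH2), $\mathcal N_r$ is therefore a product of a function of $u$ and a function of $v$. It is symmetric in $(u,v)$ by time reversal. Hence

$$\mathcal N_r(u,v)\,\mathcal N_r(0,0)=\mathcal N_r(u,0)\,\mathcal N_r(v,0).$$

For $q=0$ this identity follows by monotone convergence.

We have $\mathcal N_r(0,0)=A(r)/2$. Define $\varphi_u(r)$ and $\psi_u(r)$ by $2\mathcal N_r(\pm u,0)=A\varphi_u\pm\psi_u$. The preceding formulas become

$$(u+v)\,\mathcal G_r(u,v)=\varphi_u\psi_v+\psi_u\varphi_v,\qquad\partial_r\mathcal G_r(u,v)=A\varphi_u\varphi_v+\frac{\psi_u\psi_v}A.\tag{17}$$

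Let $u\ne0$. Taking $v=0$ gives $\psi_u=u\,\mathcal G_r(u,0)\ne0$ and $\psi_u'=uA\varphi_u$. Taking $v=u$ then shows that $\varphi_u$ is locally absolutely continuous, with $\varphi_u'=u\psi_u/A$. Since $|r-\overline X_t|\le r$ on the event considered, $\varphi_u(0+)=1$. Thus

$$\varphi_u(r)=1+u^2\int_0^r\frac1{A(y)}\int_0^yA(z)\,\varphi_u(z)\,dz\,dy .$$

As $A$ is nondecreasing, this Volterra equation has a bounded kernel, and so a unique bounded solution. Hence $T$ on $[0,b]$ determines $\varphi_u(b)$ and $\psi_u(b)$. By (17) and continuity it determines $\mathcal G_b(u,v)$ for all $u,v$. Exponentials span a dense subspace of $L^2(-b,b)$, so $G_b$ is determined.

*c) $G_b$ determines $V$.* By (16), $G_b(V''*\phi)=\phi$ for $\phi\in C_c^\infty(-b,b)$. So the symmetric operator $G_b$ has dense range and is injective. The same identity holds for $\widetilde V$. Therefore $(V-\widetilde V)''*\phi=0$ on $(-b,b)$ for all such $\phi$, and $(V-\widetilde V)''=0$ on $(-2b,2b)$. Being even, $V-\widetilde V$ is constant there. $\square$

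In particular, within this class, the Dean–Majumdar function occurs only when $V(x)=\log|x|+\text{const}$ for $0<|x|<2\sqrt2$.

## References

[1] M. Bouali, *Statistical density of particles in one dimensional interaction and Jellium Model*, arXiv preprint, February 2025.

[2] D. S. Dean, S. N. Majumdar, *Large deviations of extreme eigenvalues of random matrices*, Phys. Rev. Lett. 97 (2006), 160201.

[3] S. N. Majumdar, G. Schehr, *Top eigenvalue of a random matrix: large deviations and third order phase transition*, J. Stat. Mech. (2014), P01012.

[4] A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit, G. Schehr, *Exact extremal statistics in the classical 1D Coulomb gas*, Phys. Rev. Lett. 119 (2017), 060601.

[5] F. D. Cunden, P. Facchi, M. Ligabò, P. Vivo, *Universality of the third-order phase transition in the constrained Coulomb gas*, J. Stat. Mech. (2017), 053303.

[6] F. D. Cunden, P. Facchi, M. Ligabò, P. Vivo, *Third-order phase transition: random matrices and screened Coulomb gas with hard walls*, J. Stat. Phys. 175 (2019).

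[7] J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel, G. Schehr, *Harmonically confined long-ranged interacting gas in the presence of a hard wall*, J. Stat. Mech. (2021), 103209.

[8] J. Kethepalli, M. Kulkarni, A. Kundu, S. N. Majumdar, D. Mukamel, G. Schehr, *Edge fluctuations and third-order phase transition in harmonically confined long-range systems*, arXiv:2112.00700.

[9] S.-S. Byun, Y.-W. Lee, E. Yoo, *Confinement transitions in half-space constrained Riesz gases*, arXiv:2608.11813.

[10] *Wall pressure and confinement transitions in Riesz gases*, arXiv:2612.48113.

[11] D. Chafaï, N. Gozlan, P.-A. Zitt, *First order global asymptotics for confined particles with singular pair repulsion*, Ann. Appl. Probab. 24 (2014).

[12] E. B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[13] J. Bertoin, *Lévy Processes*, Cambridge University Press, 1996.

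[14] P. Greenwood, J. Pitman, *Fluctuation identities for Lévy processes and splitting at the maximum*, Adv. Appl. Probab. 12 (1980).

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[16] V. Vigon, *Votre Lévy rampe-t-il?*, J. London Math. Soc. 65 (2002).

[17] K. Bogdan, T. Grzywny, M. Ryznar, *Barriers, exit time and survival probability for unimodal Lévy processes*, Probab. Theory Related Fields 162 (2015).

[18] L. Silvestre, *Regularity of the obstacle problem for a fractional power of the Laplace operator*, Comm. Pure Appl. Math. 60 (2007).

[19] H. Dym, H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*, Academic Press, 1976.

[20] N. Abatangelo, S. Jarohs, A. Saldaña, *On the loss of maximum principles for higher-order fractional Laplacians*, Proc. Amer. Math. Soc. 146 (2018).
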